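\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}

\title{When One Snapshot Determines the Smooth Potential\\ of a Diffusion Fed from a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the dynamics of a population can be recovered from one snapshot with no time labels. Individuals enter at a single root state and follow a gradient-flow Stochastic Differential Equation (SDE), with a $C^\infty$ potential and constant isotropic noise, on a known $d$-dimensional manifold. Suppose that the influx has been constant for some period, however short, and that the density is analytic in time, which holds in the standard autonomous models. We prove that the snapshot always determines the root and the drift, up to the unit of time, if and only if $d\leq3$ or $d-2$ is a prime congruent to $3$ modulo $4$. The influx rate, the noise level, the older population and the dynamics outside the observed region may all be unknown. If the recent influx is known and analytic, then for $d\leq3$ the snapshot determines both the drift and the noise level. The same holds in every dimension when the influx vanishes to order at least $\max(1,d-2)$ at the moment of observation. In particular, the identifiability conjectured by Soulsby et al.\ for their transient objective holds for a point initial state, $d\leq3$, and any time-sampling density that is analytic and not identically zero near time zero. The proof reads the Taylor series of the potential from the singularity of the snapshot at the root, and then applies a strong unique continuation theorem.
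\end{abstract}

\section{Introduction}

Single-cell sequencing destroys the cells that it measures. A differentiating tissue is therefore often observed once, as a cloud of states belonging to cells of different and unrecorded ages. Pseudotime methods arrange this cloud into an order, starting from a root cell \cite{trapnell,haghverdi}. A basic question is whether the cloud determines such an order, and whether it also determines the landscape and the noise that produced it.

Most identifiability theory assumes that time is observed. Given all the time marginals of a gradient-flow SDE, the potential is determined when the noise is known \cite{hashimoto,lavenant}. Guan et al.\ \cite{guan} showed that a constant noise level is determined too, unless the process is stationary. Recent work treats non-gradient drifts \cite{nguyen} and, for generic initial densities, general diffusion matrices \cite{yuli}. For a single snapshot the standard result is the population balance analysis of Weinreb et al.\ \cite{weinreb}. It recovers a potential by solving a linear elliptic equation, but it needs a steady state, a known noise level, and known rates of entry and exit. Exponentially distributed ages lead to a linear equation of the same kind, which has been studied in detail in one dimension \cite{cox,klimmek}. For other age distributions the problem is nonlinear and nonlocal.

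Soulsby et al.\ \cite{odk} approach this problem with their Ordered Diffusion Kernels (ODKs). Their transient objective $L_q$ fits a potential and a constant noise level to a snapshot, given only the initial state and the distribution of the sampling times. It recovers both accurately for a two-dimensional Ornstein--Uhlenbeck (OU) process started from a point. They conjecture that the objective is identifiable for gradient flows with constant noise, and leave this open \cite[Appendix B.7]{odk}.

We prove this conjecture for a point initial state and smooth potentials when $d\leq3$, provided the time-sampling density is analytic and not identically zero near time zero. This includes the setting of their experiment. In fact, much less information is needed than the conjecture allows. The time-sampling distribution need only be known on an arbitrarily short initial interval. If it is constant there, no temporal information is needed to recover the drift up to the unit of time, and hence the ordering of the states. We prove this for a class of populations that also allows unknown sinks outside the observed region. In that class we find exactly the dimensions in which it is true:
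\[
 d=1,\ 2,\ 3,\ 5,\ 9,\ 13,\ 21,\ 25,\ 33,\ \dots
\]
From $5$ onwards these are the numbers $p+2$ with $p$ a prime and $p\equiv3\pmod4$. In every other dimension we give an explicit counterexample in that class.

The proof has two steps. The youngest individuals create a singularity in the snapshot at the root, whereas the older ones contribute a smooth function. The expansion of this singularity gives a triangular system for the Taylor coefficients of the potential, and the primes enter through the zeros of its diagonal. The principle is that of recovering a boundary Taylor series from the symbol of an operator \cite{lee}. We then show that two potentials which produce the same snapshot, and agree to infinite order at the root, agree everywhere. This step builds on the Carleman method of Bukhgeim and Klibanov \cite{bk}. That method is known to recover a parabolic coefficient from final-time data when the coefficient is known on an open set \cite[Section 3.3.3]{klibanov}, \cite{cristofol}, or when boundary data are recorded over time \cite{iy1}. A reduction to elliptic Carleman estimates appears in \cite{iy2}. We have neither kind of extra data. We start from a single point, where the density may be infinite, and iterate an elliptic Carleman estimate along the time derivatives of the population.

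Section \ref{sec:setup} describes the data and the class of populations. Section \ref{sec:main} states the uniqueness theorems and their consequences for the $L_q$ objective. Section \ref{sec:examples} gives the counterexamples and examines the role of the hypotheses. The remaining proofs are in Appendix \ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

We first describe the sampling model of \cite{odk} for a point initial state, and then isolate the properties of it that our proofs use.

\subsection{Sampling of the Data}

Let $\cM$ be a known, smooth, connected Riemannian manifold of dimension $d\geq1$, without boundary. It need not be compact or complete. The dynamics are specified by an ordering function (negative potential) $l\in C^\infty(\cM)$ and a constant diffusion $D=\frac12\rho^2>0$. The generator and its adjoint are
\begin{equation}
 \cL f=\nabla l\cdot\nabla f+D\Delta f,\qquad \cL^*f=D\Delta f-\diver(f\nabla l).
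\end{equation}
On $\R^d$ this is the SDE $\mathrm{d}X_t=\nabla l(X_t)\dd t+\rho\dd W_t$. Let $p_t$ be the density at time $t$ of the process started from a root $x_0\in\cM$, and killed at its explosion time if it has one. Each sample is taken from its own trajectory at an independent, unrecorded time with distribution $r$. The data therefore have density
\begin{equation}\label{eq:q}
 q(x)=\int_{[0,\infty)}p_t(x)\,r(\mathrm{d}t).
\end{equation}

\begin{definition}[Regular Time-Sampling Distribution]
A probability measure $r$ on $[0,\infty)$ is \emph{regular} if, on some interval $[0,\delta)$, it has a density $r(t)$ given by a convergent power series that is not identically zero. Its \emph{order} $m\geq0$ is the order of vanishing of this series at $t=0$.
\end{definition}

Nothing is assumed about $r$ after time $\delta$. The uniform distribution on $[0,T]$, the exponential distribution, and the truncated Gaussian mixtures of \cite{odk} are regular of order $0$.

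\subsection{Histories}

We can read \eqref{eq:q} as the present state of a population in which individuals entered at the root, $s$ units of time ago, at rate $r(s)$. Let $Q_s$ be the density of that population $s$ units of time ago. We use only the equation that $Q_s$ satisfies, for small $s$, in the region that we observe.

\begin{definition}[History]\label{def:history}
Let $\Omega\subseteq\cM$ be a connected open set, called the \emph{window}. Let $x_0\in\Omega$, $l\in C^\infty(\Omega)$ and $D>0$. Let the \emph{influx} $r\geq0$ be real-analytic on $[0,\delta]$ and not identically zero, and let $m$ be its order of vanishing at $0$. A \emph{history} with these parameters is a family $(Q_s)_{0\leq s\leq\delta}$ of non-negative functions on $\Omega$ such that:
\begin{enumerate}[label=(H\arabic*),noitemsep]
 \item $s\mapsto Q_s$ is real-analytic from $[0,\delta]$ into $L^1(K)$ for every compact $K\subset\Omega$;
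 \item $-\partial_sQ_s=\cL^*Q_s+r(s)\delta_{x_0}$ in the sense of distributions on $\Omega$;
 \item the \emph{snapshot} $q\coloneqq Q_0$ is bounded below by a positive constant on every compact subset of $\Omega$.
\end{enumerate}
\end{definition}

A history has no initial condition and no boundary condition. The next result shows that (H1) holds automatically in the usual models. We write $\cH=L^2(\cM,e^{-l/D}\mathrm{d}x)$.

\begin{proposition}\label{prop:history}
If $r$ is regular, then \eqref{eq:q} is the snapshot of a history with influx $r(s)$ on any window containing $x_0$.

More generally, let $g$ be a bounded smooth growth rate that vanishes on the window. Let a population start in the past from any non-negative density in $\cH$, evolve under $\cL^*+g$, and receive at $x_0$ a non-negative analytic influx that is not identically zero. Then its present density is the snapshot of a history on the window.
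\end{proposition}
\begin{proof}See Appendix \ref{app:history}.\end{proof}

One ambiguity cannot be avoided. If $Q_s$ is a history with parameters $(l,D,r)$, then $Q_{s/D}$ is a history with the same snapshot and with parameters
\begin{equation}\label{eq:rescale}
 \bigl(l/D,\ 1,\ r(\cdot/D)/D\bigr).
\end{equation}
This is a change in the unit of time. Without temporal information we can therefore recover at most $\nabla l/D$. This is enough to fix the ordering $x\leq_ly\iff l(x)\leq l(y)$, and the distribution of the point at which an individual first leaves a bounded part of the window.

\section{Main Results}\label{sec:main}

Throughout, a tilde marks the parameters of a second history on the same window. We begin with a constant influx, about which nothing else is known.

\begin{definition}[Rigid Dimension]
A dimension $d$ is \emph{rigid} if $d\leq3$, or if $d-2$ is a prime congruent to $3$ modulo $4$.
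\end{definition}

\begin{theorem}[Identifiability without Temporal Information]\label{thm:steady}\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
 \item Let $d$ be rigid. If two histories with constant influxes $r$ and $\tilde r$ have the same snapshot, then
 \[
  x_0=\tilde x_0,\qquad \frac rD=\frac{\tilde r}{\tilde D},\qquad \frac{\nabla l}{D}=\frac{\nabla\tilde l}{\tilde D}\quad\text{on }\Omega.
 \]
 \item If $d$ is not rigid, there are two histories on $\R^d$ with the same snapshot, the same root, $D=\tilde D=1$ and $r=\tilde r=1$, for which $l\equiv0$ and $\tilde l$ is real-analytic and non-constant.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:final} for (i), and Section \ref{sec:dims} for (ii).\end{proof}

Part (i) holds for every smooth potential. It needs no genericity, no smallness, and no prior knowledge of the potential at any point. The population need not be close to a steady state.

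\subsection{Known Influx}

If the recent influx is known, it fixes the unit of time, and the noise level can be recovered as well. An influx that fades out at the moment of observation also removes the obstruction in the non-rigid dimensions. We call the pair $(d,m)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 m=0\ \text{ and $d$ is rigid},\qquad\text{or}\qquad m\geq\max(1,d-2).
\end{equation}
Every pair with $d\leq3$ is admissible.

\begin{theorem}[Identifiability of Drift and Diffusion]\label{thm:known}
Suppose that two histories have the same snapshot and the same influx, of order $m$.
\begin{enumerate}[label=(\roman*),noitemsep]
 \item If $(d,m)$ is admissible, then $x_0=\tilde x_0$, $D=\tilde D$ and $\nabla l=\nabla\tilde l$ on $\Omega$.
 \item If $m=0$ and $d$ is arbitrary, then $x_0=\tilde x_0$ and $D=\tilde D$. If, in addition, all derivatives of $l-\tilde l$ of positive order vanish at $x_0$, then $\nabla l=\nabla\tilde l$ on $\Omega$. For odd $d$ it suffices that those of order at most $(d-1)(d-3)/4$ vanish.
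\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:final}.\end{proof}

\subsection{The Transient Objective}

We now return to the sampling model. Let $\Sigma\subset[0,\infty)$ be the support of the spectral measure of $p_1$ for the self-adjoint operator $-\cL^*$ on $\cH$.

\begin{corollary}[Identifiability from the Sampling Distribution]\label{cor:sampling}
Let $q$ and $\tilde q$ be given by \eqref{eq:q} with regular $r$ and $\tilde r$. Suppose that $q=\tilde q$ on a connected open set $\Omega$ containing both roots.
\begin{enumerate}[label=(\roman*),noitemsep]
 \item If $r=\tilde r$ on some interval $[0,\delta)$ and $(d,m)$ is admissible, then $x_0=\tilde x_0$, $\rho=\tilde\rho$ and $\nabla l=\nabla\tilde l$ on $\Omega$.
 \item If $r$ and $\tilde r$ each have a constant density near $0$ and $d$ is rigid, then $x_0=\tilde x_0$ and $\nabla l/\rho^2=\nabla\tilde l/\tilde\rho^2$ on $\Omega$.
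 \item In either case, suppose also that $\Omega=\cM$ and $\sum_{\lambda\in\Sigma}\lambda/(1+\lambda^2)=\infty$. Then the law of $Dt$ under $r$ equals the law of $\tilde Dt$ under $\tilde r$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{prop:history} and Theorems \ref{thm:known} and \ref{thm:steady}. For (iii), rescale time so that $D=\tilde D=1$. The two generators then coincide, and $r=\tilde r$ on some $[0,\delta)$. Hence $F(-\cL^*)p_\delta=0$, where
\[
 F(\lambda)=\int_{[\delta,\infty)}e^{-\lambda(t-\delta)}(r-\tilde r)(\mathrm{d}t).
\]
The spectral measures of $p_\delta$ and $p_1$ are equivalent, so $F$ vanishes on $\Sigma$. Since $F$ is bounded and holomorphic in the right half-plane, the Blaschke condition forces $F\equiv0$. Thus $r=\tilde r$.
\end{proof}

Without its regularisation term, the population version of the $L_q$ objective is $D_{\mathrm{KL}}(q\,\|\,q_{l,\rho})$, where $q_{l,\rho}$ is the density \eqref{eq:q}. For admissible $(d,m)$, part (i) says that it vanishes only at the true drift and noise level. The experiment in \cite[Section 4.3.1]{odk} has $d=2$ and $m=0$, so no other smooth potential and noise level produce its sampling distribution.

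Part (iii) also applies to that experiment. For an OU process with a relaxation rate $\theta>0$, the set $\Sigma$ contains $n\theta$ or $(n+1)\theta$ for every $n$, because consecutive Hermite polynomials have no common zero. The whole of $r$ is then determined by the snapshot and the first moments of time during which $r$ is known.

\begin{corollary}[Consistency]\label{cor:mle}
Let $\cM$ be compact, and let $x_0$ and a regular $r$ be known, with $(d,m)$ admissible. Let the true parameter lie in a compact subset $\Theta$ of $\{l\in C^\infty(\cM):l(x_0)=0\}\times(0,\infty)$. Given independent samples $x_1,x_2,\dots$ from $q$, any maximisers over $\Theta$ of $\sum_{i\leq N}\log q_{l,\rho}(x_i)$ converge almost surely to the true parameter as $N\to\infty$.
\end{corollary}
\begin{proof}See Appendix \ref{app:final}.\end{proof}

\section{Examples}\label{sec:examples}

We first prove Theorem \ref{thm:steady}(ii), and then show what happens when the other hypotheses are dropped.

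\subsection{Example: Non-Rigid Dimensions}\label{sec:dims}

Let $d\geq3$, $x_0=0$, $D=1$ and $r=1$. Let $\Gamma=c_d|x|^{2-d}$ be the solution of $-\Delta\Gamma=\delta_0$ on $\R^d$. Then $Q_s=\Gamma$ is a history with $l\equiv0$. We construct a second history with the same snapshot.

\paragraph{Odd dimensions.} Let $Y_n$ be a non-zero homogeneous harmonic polynomial of degree $n\geq1$, and let $\tilde l=|x|^{\alpha-n}Y_n$ with $\alpha>0$. Away from the origin,
\begin{equation}\label{eq:homog}
 \diver(\Gamma\nabla\tilde l)=c_d\bigl(\alpha^2-n(n+d-2)\bigr)|x|^{-d}\,\tilde l .
\end{equation}
The flux of $\Gamma\nabla\tilde l$ through a small sphere tends to zero, so there is no extra term at the origin. Hence $\tilde Q_s=\Gamma$ satisfies (H2) for $\tilde l$ whenever $\alpha^2=n(n+d-2)$. For $\alpha=2j+n$ with an integer $j\geq1$, the function $\tilde l$ is a polynomial, and the condition reads
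\begin{equation}\label{eq:resonance}
 4j(j+n)=(d-2)n .
\end{equation}

\begin{lemma}\label{lem:arith}
If $d$ is rigid, \eqref{eq:resonance} has no solution in integers $j\geq1$, $n\geq0$. If $d$ is odd and not rigid, it has a solution, and every solution satisfies $n\geq1$ and $2j+n\leq(d-1)(d-3)/4$.
\end{lemma}
\begin{proof}
For $d\leq3$ the left side exceeds the right. Let $d\geq5$ be odd. The equation is $ne=4j^2$, where $e=d-2-4j$ is odd and must be positive. Since $4j\equiv d-2\pmod e$, we have $e\mid4j^2$ if and only if $e\mid(d-2)^2$. Solutions therefore correspond to positive divisors $e<d-2$ of $(d-2)^2$ with $e\equiv d-2\pmod4$.

If $d-2\equiv1\pmod4$, take $e=1$. If $d-2\equiv3\pmod4$ is composite, take a prime factor congruent to $3$. If $d-2\equiv3\pmod4$ is prime, the only candidate is $e=1$, which fails. Finally, $e\geq1$ gives $j\leq(d-3)/4$ and $1\leq n\leq4j^2$, so $2j+n\leq2j(2j+1)\leq(d-1)(d-3)/4$.
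\end{proof}

This proves Theorem \ref{thm:steady}(ii) for odd $d$. The first case is $d=7$, where we may take $\tilde l=|x|^2x_1x_2x_3x_4$.

\paragraph{Even dimensions.} For even $d\geq4$ the function $\tilde l=-2\log(1+|x|^d)$ is real-analytic. A radial computation gives $\diver(\Gamma\nabla\tilde l)=-2d^2c_de^{\tilde l}$, and we also have $\tilde\cL^*e^{\tilde l}=0$. Therefore
\[
 \tilde Q_s=\Gamma-2d^2c_d\,s\,e^{\tilde l},\qquad 0\leq s\leq\frac1{2d^2},
\]
satisfies (H2). It is non-negative because $|x|^{d-2}\leq(1+|x|^d)^2$, and its snapshot is $\Gamma$. This completes the proof of Theorem \ref{thm:steady}(ii).

The infinite mass of $\Gamma$ plays no role. Let $h>0$ be smooth, rapidly decreasing, and equal to $1$ on a bounded window. If $Q$ satisfies (H2) for $l$, then $hQ$ satisfies it for $l+2\log h$ with an added growth rate $\cL h/h$, which vanishes on the window. Both examples thus become finite populations with the same snapshot on all of $\R^d$.

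\subsection{Example: The Remaining Hypotheses}\label{sec:hyp}

\paragraph{Smoothness.} For $d\geq3$, take $\alpha=\sqrt{n(n+d-2)}>n$ in \eqref{eq:homog}. Then $\tilde l$ is of class $C^n$ and has the same snapshot as $l\equiv0$. So Theorem \ref{thm:steady}(i) fails for every finite order of smoothness, even when $d=3$.

\paragraph{Young individuals.} For $l=-\frac12\theta|x|^2$ and $x_0=0$, the marginal $p_t$ is a centred Gaussian with variance $v(t)=\rho^2(1-e^{-2\theta t})/2\theta$ in each coordinate. If every sample is taken at one known time $T$, the snapshot determines only $v(T)$. Pooling over unrecorded times can therefore identify more than sampling at a recorded time.

\paragraph{The recent influx.} The same process with a regular $r$ has the same snapshot as standard Brownian motion sampled according to the image of $r$ under $v$. That image is regular too. Some knowledge of $r$ near zero is therefore necessary.

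\paragraph{A point root.} Let $\cM$ be compact, let $r$ be exponential with rate $\lambda$, and replace the root by a smooth initial density $p_0$. Then $q$ is smooth and positive, and it is characterised by $\cL^*q=\lambda(q-p_0)$. As in \cite{weinreb}, for any $\tilde D>0$ the equation
\[
 \diver(q\nabla\tilde l)=\tilde D\Delta q-\lambda(q-p_0)
\]
has a smooth solution $\tilde l$. Every noise level is therefore compatible with the snapshot.

\section{Conclusion}

For a smooth gradient flow with constant noise, fed steadily from a point, one snapshot determines the drift up to the unit of time in the rigid dimensions. The ordering of the states is then a function of the data alone. A known analytic influx also gives the noise level, in the rigid dimensions if it has order zero, and in every dimension if it has order at least $\max(1,d-2)$. For a point initial state and $d\leq3$, this establishes the identifiability of the transient objective for every regular time-sampling distribution.

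\paragraph{Limitations:} These are exact uniqueness theorems, and we prove no stability estimate or rate of convergence. The proofs use the snapshot at arbitrarily fine scales near the root, and Section \ref{sec:hyp} shows that infinite smoothness cannot be dropped in general. The metric must be known, and there must be no growth or death inside the window. Corollary \ref{cor:mle} concerns the exact likelihood rather than its ODK discretisation. The counterexamples of Section \ref{sec:dims} are histories that exchange mass with the exterior of the window. They do not decide whether the $L_q$ objective, with all of $r$ known and all of $\cM$ observed, is identifiable for non-admissible $(d,m)$. For $m=0$ and non-rigid $d$, we obtain only Theorem \ref{thm:known}(ii).

\paragraph{Future Directions:} Besides that remaining case, it is natural to ask whether the analyticity of the influx can be weakened to smoothness. For applications, the main question is how accurately the potential can be estimated under quantitative smoothness bounds, and how this accuracy degrades when the root has a small but positive width.

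\begin{thebibliography}{99}\small
\bibitem{bgv} N.~Berline, E.~Getzler and M.~Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.
\bibitem{bk} A.~L.~Bukhgeim and M.~V.~Klibanov. Global uniqueness of a class of multidimensional inverse problems. \emph{Soviet Math.\ Dokl.}, 24:244--247, 1981.
\bibitem{cox} A.~M.~G.~Cox, D.~G.~Hobson and J.~Ob\l\'oj. Time-homogeneous diffusions with a given marginal at a random time. arXiv:0912.1719.
\bibitem{cristofol} M.~Cristofol and A.~Kawano. Inverse problems for the diffusion equation with one time observation. arXiv:2609.18814.
\bibitem{df} H.~Donnelly and C.~Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent.\ Math.}, 93:161--183, 1988.
\bibitem{grigoryan} A.~Grigor'yan. \emph{Heat Kernel and Analysis on Manifolds}. AMS, 2009.
\bibitem{guan} V.~Guan, J.~Janssen, N.~Lanzetti, A.~Terpin, G.~Schiebinger and E.~Robeva. Gradient-flow SDEs have unique transient population dynamics. \emph{AISTATS}, 2026. arXiv:2505.21770.
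\bibitem{haghverdi} L.~Haghverdi, M.~B\"uttner, F.~A.~Wolf, F.~Buettner and F.~J.~Theis. Diffusion pseudotime robustly reconstructs lineage branching. \emph{Nature Methods}, 13:845--848, 2016.
\bibitem{hashimoto} T.~Hashimoto, D.~Gifford and T.~Jaakkola. Learning population-level diffusions with generative RNNs. \emph{ICML}, 2016.
\bibitem{hormander} L.~H\"ormander. Uniqueness theorems for second order elliptic differential equations. \emph{Comm.\ Partial Differential Equations}, 8:21--64, 1983.
\bibitem{iy1} O.~Y.~Imanuvilov and M.~Yamamoto. Inverse parabolic problems by Carleman estimates with data taken initial or final time moment of observation. arXiv:2211.11930.
\bibitem{iy2} O.~Y.~Imanuvilov and M.~Yamamoto. Inverse parabolic problem with initial data by a single measurement. arXiv:2305.04901.
\bibitem{klibanov} M.~V.~Klibanov. Carleman estimates for global uniqueness, stability and numerical methods for coefficient inverse problems. arXiv:1210.1780.
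\bibitem{klimmek} M.~Klimmek. The Wronskian parameterizes the class of diffusions with a given distribution at a random time. arXiv:1206.0482.
\bibitem{lavenant} H.~Lavenant, S.~Zhang, Y.-H.~Kim and G.~Schiebinger. Toward a mathematical theory of trajectory inference. \emph{Ann.\ Appl.\ Probab.}, 34(1A), 2024.
\bibitem{lee} J.~M.~Lee and G.~Uhlmann. Determining anisotropic real-analytic conductivities by boundary measurements. \emph{Comm.\ Pure Appl.\ Math.}, 42:1097--1112, 1989.
\bibitem{nguyen} N.~D.~Nguyen and V.~Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.
\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.
\bibitem{odk} J.~H.~Soulsby, A.~C.~S.~J{\o}rgensen, A.~Ghosh and V.~Shahrezaei. Ordered Diffusion Kernels. arXiv:2608.18019.
\bibitem{trapnell} C.~Trapnell et al. The dynamics and regulators of cell fate decisions are revealed by pseudotemporal ordering of single cells. \emph{Nature Biotechnology}, 32:381--386, 2014.
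\bibitem{weinreb} C.~Weinreb, S.~Wolock, B.~K.~Tusi, M.~Socolovsky and A.~M.~Klein. Fundamental limits on dynamic inference from single-cell snapshots. \emph{PNAS}, 115:E2467--E2476, 2018.
\bibitem{yuli} P.~Yu and Q.~Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}\label{app:proofs}

A smooth function is \emph{flat} at a point if it vanishes there together with all of its derivatives. We write $(a)_i=a(a+1)\cdots(a+i-1)$ and $\ff ai=a(a-1)\cdots(a-i+1)$. Constants $c,C>0$ may change from line to line.

\subsection{Sampling Distributions are Snapshots}\label{app:history}

\begin{proof}[Proof of Proposition \ref{prop:history}]
We use the following properties of the minimal heat kernel of a weighted manifold \cite[Chapters 7--8]{grigoryan}. The function $p_t(x)$ is smooth and positive for $t>0$, has mass at most $1$, and belongs to $\cH$. Moreover, $p_{t+t'}=e^{t\cL^*}p_{t'}$, where $\cL^*$ is a non-positive self-adjoint operator on $\cH$. By the spectral theorem, $t\mapsto p_t\in\cH$ is bounded and holomorphic on each half-plane $\operatorname{Re}t>\epsilon>0$.

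Choose $\delta$ so that the series of $r$ converges for $|t|<4\delta$ and gives the density on $[0,4\delta)$. For $0\leq s\leq\delta$, put $Q_s=\int_{[s,\infty)}p_{t-s}\,r(\mathrm{d}t)$. Then $Q_0=q$, and (H3) follows from the positivity and continuity of $p_t$. Differentiating against a test function gives (H2). Finally,
\[
 Q_s=\int_0^{2\delta}r(s+t)p_t\dd t+\int_{[2\delta,\infty)}p_{t-s}\,r(\mathrm{d}t)-\int_0^sr(2\delta+t)\,p_{2\delta+t-s}\dd t .
\]
Each term is holomorphic for $|s|<3\delta/2$, the first in $L^1(\cM)$ and the others in $\cH$. This gives (H1).

For the second statement, the same computation applies to the kernel of $\cL^*+g$, which is self-adjoint and bounded above, with all times in a bounded interval. An initial density $f$ at time $T$ in the past adds the term $e^{(T-s)(\cL^*+g)}f$, which is holomorphic near $s=0$. On the window, $\cL^*+g=\cL^*$.
\end{proof}

\subsection{Structure of a History}\label{app:structure}

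From here until Appendix \ref{app:final} we take $D=1$ and assume that
\begin{equation}\label{eq:cases}
 m=0\qquad\text{or}\qquad m\geq\max(1,d-2).
\end{equation}
Put $\nu=m+1-d/2$. In the second case of \eqref{eq:cases}, $\nu\geq\max(\frac12,|\frac d2-1|)$. Let $q_k=\partial_s^kQ_s|_{s=0}$, so that $q_0=q$. By (H1) and (H2),
\begin{equation}\label{eq:hierarchy}
 \cL^*q_k=-q_{k+1}-r^{(k)}(0)\delta_{x_0},\qquad \|q_k\|_{L^1(K)}\leq C_K^{k+1}k!
\end{equation}
for every compact $K\subset\Omega$. After reducing $\delta$, we also have $|r^{(k)}(t)|\leq C^{k+1}k!\,t^{\max(m-k,0)}$ on $[0,\delta]$.

We work in normal coordinates $x$ on a small ball $B$ centred at a point $z\in\Omega$, and set
\[
 w(x)=|x|\log(1/|x|).
\]
We take the radius below $1/e$, so that $|x|\leq w<1$ and $w$ increases with $|x|$. If $z\neq x_0$, we choose $B$ so that its closure avoids $x_0$.

If $z=x_0$, extend the metric and $l$ from a neighbourhood of $\overline B$ to a closed manifold. Let $\bar p_t$ be the transition density from $x_0$ there, and let $H_t=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. The heat kernel expansion \cite[Theorems 2.26 and 2.30]{bgv} provides smooth functions $u_i$ with the following property. For every $N$ and all sufficiently large $J$,
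\begin{equation}\label{eq:heat}
 \sup_{0<t\leq\delta}\Bigl\|\bar p_t-H_t\sum_{i=0}^Jt^iu_i\Bigr\|_{C^N(B)}<\infty .
\end{equation}
Write $\cE=\sum_ax^a\partial_a$, and let $\vartheta$ be the Riemannian volume density in these coordinates. Substituting the series into $\partial_t-\cL^*$ gives the transport equations
\begin{equation}\label{eq:transport}
 u_0=\vartheta^{-1/2}e^{(l-l(x_0))/2},\qquad \bigl(i+\cE+\tfrac12\cE(\log\vartheta-l)\bigr)u_i=\cL^*u_{i-1}\quad(i\geq1).
\end{equation}
These determine the Taylor series of every $u_i$ at $x_0$ from those of the metric and of $\nabla l$.

\begin{lemma}[Decomposition]\label{lem:decomp}
If $z=x_0$, write $q_k=\int_0^\delta r^{(k)}(t)\bar p_t\dd t+R_k$. If $z\neq x_0$, write $q_k=R_k$. In both cases $R_k$ is smooth, and $\|R_k\|_{C^N(B)}\leq C_N^{k+1}k!$ for all $k$ and $N$.
\end{lemma}
\begin{proof}
Let $z=x_0$. Integrating by parts in $t$ and using \eqref{eq:hierarchy} gives
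\[
 \cL^*R_k=-R_{k+1}-r^{(k)}(\delta)\bar p_\delta,\qquad \|R_k\|_{L^1(B')}\leq C^{k+1}k!,
\]
on a slightly larger ball $B'$. The space $L^1(B')$ embeds in a Sobolev space of negative order. Each use of the interior elliptic estimate gains two derivatives and increases $k$ by one. After a number $J$ of steps depending only on $N$ and $d$,
\[
 \|R_k\|_{C^N(B)}\leq C\sum_{i=0}^J\bigl(\|R_{k+i}\|_{L^1(B')}+|r^{(k+i)}(\delta)|\bigr).
\]
The claim follows because $(k+J)!\leq2^{k+J}k!\,J!$. If $z\neq x_0$, the same argument applies without the source term.
\end{proof}

Let $z=x_0$ and put $E_n=\int_0^\delta t^nH_t\dd t$ and $a=n+1-d/2$. By the series for the generalised exponential integral \cite[8.19.8 and 8.19.10]{dlmf}, $(4\pi)^{d/2}E_n$ is a smooth function plus
\begin{equation}\label{eq:En}
 \Gamma(-a)\Bigl(\frac{|x|^2}4\Bigr)^{a}\quad\text{if }a\notin\{0,1,\dots\},\qquad\quad -\frac1{a!}\Bigl(-\frac{|x|^2}4\Bigr)^{a}\log|x|^2\quad\text{if }a\in\{0,1,\dots\}.
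\end{equation}
Here $\Gamma(\cdot)$ is the gamma function. Lemma \ref{lem:decomp}, equation \eqref{eq:heat} and the Taylor expansion of $r$ show that, for every $N$ and all sufficiently large $J$,
\begin{equation}\label{eq:qexp}
 q-\sum_{n=m}^J\sum_{i=0}^J\frac{r^{(n)}(0)}{n!}\,u_iE_{n+i}\in C^N(B).
\end{equation}

\begin{lemma}[Size Estimates]\label{lem:size}
Let $\sigma=d-2$ if $z=x_0$, $m=0$ and $d\geq3$, and let $\sigma=0$ otherwise. After shrinking $B$, on $B\setminus\{z\}$ we have
\begin{gather}
 q\geq cw^{-\sigma},\qquad \nabla\log q=-\sigma\frac{\nabla|x|}{|x|}+O(w^{-1}),\label{eq:size1}\\
 |q_k|+|x||\nabla q_k|\leq C^kk!\,w^{-\sigma-2k+3/4}\qquad(k\geq1).\label{eq:size2}
\end{gather}
\end{lemma}
\begin{proof}
If $z\neq x_0$, this follows from Lemma \ref{lem:decomp} and (H3). Let $z=x_0$. By \eqref{eq:En} and \eqref{eq:qexp} there are three cases.
\begin{itemize}[noitemsep]
 \item If $m=0$ and $d\geq3$, then $q=c_dr(0)|x|^{2-d}(1+b)$ with $|b|\leq C|x|$ and $|\nabla b|\leq C$.
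 \item If $m=0$ and $d=2$, then $q\geq c\log(1/|x|)$ and $|\nabla q|\leq C/|x|$.
 \item Otherwise $\nu\geq\frac12$, so $q$ is Lipschitz, and $q\geq c$ by (H3).
\end{itemize}
Each case gives \eqref{eq:size1}.

By \eqref{eq:heat}, $\bar p_t+|x||\nabla\bar p_t|\leq C(1+t^{-d/2}e^{-|x|^2/8t})$. With $k'=\min(k,m)$, Lemma \ref{lem:decomp} and the bound on $r^{(k)}$ give
\begin{equation}\label{eq:size3}
 |q_k|+|x||\nabla q_k|\leq C^{k+1}k!\,\bigl(1+|x|^{2\nu-2k'}\bigr)\log(1/|x|)\qquad(k\geq0).
\end{equation}
If $m=0$, the last two factors are at most $Cw^{-\sigma-1}$. If $m\geq1$ and $k\geq1$, then $2\nu\geq1$ and $1\leq k'\leq m$, so they are at most $Cw^{-2k'+3/4}$. Both bounds imply \eqref{eq:size2}.
\end{proof}

\subsection{The Taylor Series at the Root}\label{app:jets}

Let $z=x_0$. Under \eqref{eq:cases}, $\nu$ is a negative integer only when $m=0$ and $d\geq4$ is even. Outside this case we define the formal power series
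\begin{equation}\label{eq:B}
 \cB=\sum_{n\geq m}\sum_{i\geq0}\frac{r^{(n)}(0)}{n!}\,\frac{(-|x|^2/4)^{n-m+i}}{(\nu+1)_{n-m+i}}\,u_i ,
\end{equation}
in which each $u_i$ is replaced by its Taylor series.

\begin{lemma}[The Singularity]\label{lem:sing}
The root is the only point at which $q$ is not smooth. If two histories with influxes of the same order $m$ have the same snapshot, then $x_0=\tilde x_0$ and $r^{(m)}(0)=\tilde r^{(m)}(0)$. If $\nu$ is not a negative integer, then also $\cB=\tilde\cB$.
\end{lemma}
\begin{proof}
Smoothness away from the root is part of Lemma \ref{lem:decomp}. If $\nu$ is a negative integer, then $m=0$, and the claims follow from $q\sim c_dr(0)|x|^{2-d}$.

Otherwise, let $e_\nu=|x|^{2\nu}$ for odd $d$ and $e_\nu=|x|^{2\nu}\log|x|$ for even $d$. Increasing $a$ by one multiplies the expression in \eqref{eq:En} by $-|x|^2/(4(a+1))$. So \eqref{eq:qexp} says that $q-\gamma e_\nu B_J\in C^N(B)$. Here $\gamma\neq0$ depends only on $d$ and $m$, and $B_J$ is the smooth function obtained by restricting \eqref{eq:B} to $n,i\leq J$.

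Suppose that $q=\tilde q$, that the roots agree, and that the first non-zero homogeneous part of $\cB-\tilde\cB$ has degree $\kappa$. Choose a line through the origin, with coordinate $\xi$, on which that part does not vanish identically. For large $J$, the restriction of $B_J-\tilde B_J$ to this line is $\xi^\kappa$ times a smooth function that is non-zero at $\xi=0$. Hence $\xi^\kappa e_\nu(\xi)$ extends to a $C^N$ function near $0$ for every $N$. This is false, since it is a constant multiple of either $\operatorname{sign}(\xi)\,\xi^{\kappa+2\nu}$ or $\xi^{\kappa+2\nu}\log|\xi|$.

Since $\cB(0)=r^{(m)}(0)/m!\neq0$, the same argument shows that $q$ is not smooth at $x_0$. Thus equal snapshots have equal roots, $\cB=\tilde\cB$, and $r^{(m)}(0)=\tilde r^{(m)}(0)$.
\end{proof}

Every homogeneous polynomial of degree $\kappa$ is a unique sum of terms $|x|^{2j}Y_n$, where $2j+n=\kappa$ and $Y_n$ is harmonic and homogeneous of degree $n$.

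\begin{proposition}[Recovery of the Taylor Series]\label{prop:jets}
Let two histories have the same snapshot and the same influx, and let $\phi=l-\tilde l$. If $(d,m)$ is admissible, then $\nabla\phi$ is flat at $x_0$. If $m=0$, $d$ is odd and $\nabla\phi$ is not flat at $x_0$, then the first non-zero Taylor term of $\phi-\phi(x_0)$ has degree $2j+n$ for a solution of \eqref{eq:resonance} with $j\geq1$.
\end{proposition}
\begin{proof}
In both cases $\nu$ is not a negative integer, so $\cB=\tilde\cB$. Normalise $\phi(x_0)=0$, and suppose that its first non-zero Taylor term is $P$, of degree $\kappa\geq1$. Let $\Delta_0$ be the Euclidean Laplacian in the coordinates $x$.

\emph{Step 1: the leading term of $\cB-\tilde\cB$.} Put $v_i=u_i-\tilde u_i$. By \eqref{eq:transport}, $v_0=\frac12P+O(|x|^{\kappa+1})$, and for $i\geq1$,
\[
 \bigl(i+\cE+\tfrac12\cE(\log\vartheta-l)\bigr)v_i=\cL^*v_{i-1}-\diver(\tilde u_{i-1}\nabla\phi)+\tfrac12(\cE\phi)\tilde u_i .
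\]
The operator on the left multiplies a lowest-order term of degree $e$ by $i+e$. For $i=1$, the part of degree $\kappa-2$ on the right is $\frac12\Delta_0P-\Delta_0P$. For $i\geq2$, only $\Delta_0v_{i-1}$ contributes in degree $\kappa-2i$, and there are no terms of lower degree. By induction,
\[
 v_i=-\frac{\Delta_0^iP}{2\,\ff{(\kappa-1)}i}+O(|x|^{\kappa-2i+1})\qquad(1\leq i\leq\kappa/2).
\]
The terms of \eqref{eq:B} with $n>m$ or $i>\kappa/2$ contribute to $\cB-\tilde\cB$ only in degrees above $\kappa$. Its part of degree $\kappa$ therefore gives
\begin{equation}\label{eq:TP}
 P-\sum_{1\leq i\leq\kappa/2}\frac{(-|x|^2/4)^i\,\Delta_0^iP}{\ff{(\kappa-1)}i\,(\nu+1)_i}=0 .
\end{equation}

\emph{Step 2: diagonalisation.} Write $h=d/2$. Since $\Delta_0(|x|^{2j}Y_n)=4j(j+n+h-1)|x|^{2j-2}Y_n$, the operator in \eqref{eq:TP} multiplies $|x|^{2j}Y_n$ by $2-S$, where
\begin{equation}\label{eq:S1}
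 S=\sum_{i=0}^j\frac{(-1)^i\,\ff ji\,\ff{(j+n+h-1)}i}{\ff{(\kappa-1)}i\,(\nu+1)_i}.
\end{equation}
So $S=2$ for some $(j,n)$ with $2j+n=\kappa$. If $j=0$ then $S=1$, so we must have $j\geq1$.

Pfaff's transformation \cite[15.8.1]{dlmf} gives the polynomial identity
\[
 \sum_{i=0}^j\binom ji\frac{\ff{(j+n+h-1)}i}{\ff{(\kappa-1)}i}(-u)^i=\sum_{i=0}^j\binom ji\frac{\ff{(j-h)}i}{\ff{(\kappa-1)}i}\,u^i(1-u)^{j-i}.
\]
For $\nu>0$, integrate it over $[0,1]$ against $\nu(1-u)^{\nu-1}\mathrm{d}u$. The result is
\begin{equation}\label{eq:S2}
 S=\frac{\nu}{\nu+j}\sum_{i=0}^j\frac{\ff ji}{\ff{(\kappa-1)}i}\cdot\frac{\ff{(j-h)}i}{\ff{(\nu+j-1)}i},
\end{equation}
which is then an identity of rational functions of $\nu$ and $h$. We also use the telescoping sum $\sum_{i=0}^j\ff ji/\ff{(\kappa-1)}i=\kappa/(\kappa-j)\leq2$.

\emph{Step 3: the zeros.} Let $m\geq\max(1,d-2)$. Then $\nu>0$ and $\nu\geq|1-h|$, so $|j-h-i|\leq\nu+j-1-i$ for $0\leq i\leq j-1$. The last fraction in \eqref{eq:S2} therefore has modulus at most $1$. Hence $|S|\leq2\nu/(\nu+j)<2$, a contradiction.

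Let $m=0$. Then $\nu=1-h$, and the last fraction in \eqref{eq:S2} equals $1$. Consequently
\[
 2-S=\frac{4j(j+n)-(d-2)n}{2(\nu+j)(j+n)} .
\]
For $d=2$ this follows by letting $h\to1$ with $\nu=1-h$, since \eqref{eq:S1} is continuous there. So $(j,n)$ solves \eqref{eq:resonance}. By Lemma \ref{lem:arith}, this is impossible when $d$ is rigid.
\end{proof}

\subsection{Strong Unique Continuation}\label{app:ucp}

We need a Carleman estimate of a classical type \cite{hormander,df}. We include a proof, because the form of the weight and the singular first-order terms both matter. Write $\varrho=|x|$, and let $\mu$ be the measure $|x|^{4-d}\mathrm{d}x$.

\begin{lemma}[Carleman Estimate]\label{lem:carleman}
Let $\cA=\Delta+\beta\varrho^{-1}\partial_\varrho+Y\cdot\nabla+Z$ on $B\setminus\{z\}$, where $\beta\in\R$, $|Y|\leq Cw^{-1}$ and $|Z|\leq C$. There are $\epsilon_0,C_0>0$ and $\tau_0\geq1$ such that, for all $\tau\geq\tau_0$ and all $u\in C_c^\infty(B_{\epsilon_0})$ that are flat at $z$,
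\begin{equation}\label{eq:carleman}
 \tau^{3/2}\|w^{-\tau-2}u\|_{L^2(\mu)}+\tau^{1/2}\|w^{-\tau-1}\nabla u\|_{L^2(\mu)}\leq C_0\|w^{-\tau}\cA u\|_{L^2(\mu)} .
\end{equation}
\end{lemma}
\begin{proof}
For large $\tau$ the left side absorbs the terms $Y\cdot\nabla u$ and $Zu$, so we may change $Y$ and $Z$ within the stated bounds. In polar coordinates $(\varrho,\theta)$ the metric is $\mathrm{d}\varrho^2+\varrho^2\gamma_\varrho$, where $\gamma_\varrho$ is smooth up to $\varrho=0$ and $\gamma_0$ is the round metric. Put $y=\log(1/\varrho)$ and $a=(d-2+\beta)/2$. After changing $Y$ by a bounded field, we may assume that
\[
 \varrho^2\cA=\partial_y^2-2a\partial_y+\Lambda,\qquad \Lambda v=\diver_{\gamma_0}\bigl(\gamma_\varrho^{-1}\mathrm{d}_\theta v\bigr).
\]
For $d=1$ the sphere consists of two points and $\Lambda=0$.

Let $v=w^{-\tau}u=e^{\tau(y-\log y)}u$ and $b=\tau(1-1/y)+a$, and let primes denote $\partial_y$. Then $w^{-\tau}\varrho^2\cA u=\mathsf Sv+\mathsf Tv$, where
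\[
 \mathsf Sv=v''+(b^2-a^2)v+\Lambda v,\qquad \mathsf Tv=-2bv'-b'v .
\]
For small $\epsilon_0$ and large $\tau$ we have $\tau/2\leq b\leq2\tau$, while $b'=\tau/y^2$ and $b'''=6\tau/y^4$. Put $I=\gamma_\varrho^{-1}(\mathrm{d}_\theta v,\mathrm{d}_\theta v)$. Let $\dot I$ be the same expression with $\gamma_\varrho^{-1}$ replaced by its $y$-derivative, so that $|\dot I|\leq Ce^{-y}I$.

We take norms and integrals with respect to $\mathrm{d}y\dd\theta$. There are no boundary terms, because $u$ is flat and compactly supported. Integration by parts gives
\begin{align*}
 2\langle\mathsf Sv,\mathsf Tv\rangle&=\int4b'\bigl(v'^2+b^2v^2\bigr)-b'''v^2-2b\dot I,\\
 \int b'I&=-\langle\mathsf Sv,b'v\rangle+\int b'(b^2-a^2)v^2-b'v'^2+\tfrac12b'''v^2\\
 &\leq\|\mathsf Sv\|^2+\int\bigl(b'b^2+\tfrac12b'^2+\tfrac12b'''\bigr)v^2 .
\end{align*}
Combining these,
\[
 \|\mathsf Sv+\mathsf Tv\|^2\geq\int b'I+4b'v'^2+\bigl(3b'b^2-\tfrac12b'^2-\tfrac32b'''\bigr)v^2-C\tau e^{-y}I .
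\]
Choose $\epsilon_0$ so that $Ce^{-y}\leq\frac12y^{-2}$ on $B_{\epsilon_0}$, and then take $\tau$ large. We obtain
\[
 \|\mathsf Sv+\mathsf Tv\|^2\geq c\int y^{-2}\bigl(\tau(I+v'^2)+\tau^3v^2\bigr).
\]
Now $\varrho w^{-\tau}|\nabla u|\leq C(|v'|+\tau|v|+I^{1/2})$ and $\mathrm{d}\mu=\varrho^4\dd y\dd\theta$. Since $\varrho y=w$ and $\varrho^2y\leq w^2$, this gives \eqref{eq:carleman}.
\end{proof}

For $\epsilon<\epsilon_0/2$, write $\|f\|_\tau=\|w^{-\tau}f\|_{L^2(B_\epsilon,\mu)}$ and $w_\epsilon=\epsilon\log(1/\epsilon)$. Let $u$ be smooth on $B$ and flat at $z$. Apply \eqref{eq:carleman} to $u$ times a cutoff that equals $1$ on $B_\epsilon$ and is supported in $B_{2\epsilon}$. Since $w\geq w_\epsilon$ outside $B_\epsilon$, for all $\tau\geq\tau_0$ we have
\begin{equation}\label{eq:cutoff}
 \tau^{3/2}\|u\|_{\tau+2}+\|\nabla u\|_{\tau+1}\leq C_0\|\cA u\|_\tau+C_\epsilon w_\epsilon^{-\tau}\|u\|_{C^2(B)} .
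\end{equation}
The constant $C_0$ does not depend on $\epsilon$, and $C_\epsilon$ does not depend on $\tau$ or $u$.

\begin{proposition}[Propagation]\label{prop:ucp}
Let two histories have the same snapshot and the same influx, with \eqref{eq:cases}, and let $\phi=l-\tilde l$. If $\nabla\phi$ is flat at a point $z\in\Omega$, then $\nabla\phi=0$ on $\Omega$.
\end{proposition}
\begin{proof}
The roots agree by Lemma \ref{lem:sing}. The set of points at which $\nabla\phi$ is flat is closed, and $\Omega$ is connected. It therefore suffices to show that $\nabla\phi$ vanishes near $z$. Normalise $\phi(z)=0$, and put
\[
 W_k=q_k-\tilde q_k,\qquad F_k=\diver(\tilde q_k\nabla\phi),\qquad \cA=q^{-1}\diver(q\nabla\,\cdot\,).
\]
By \eqref{eq:hierarchy}, on $B\setminus\{z\}$ we have
\begin{equation}\label{eq:chain}
 W_0=0,\qquad \cL^*W_k=F_k-W_{k+1},\qquad\text{and in particular}\quad W_1=q\,\cA\phi .
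\end{equation}

\emph{Step 1: every $W_k$ is smooth and flat at $z$.} We claim that
\begin{equation}\label{eq:Wk}
 \|W_k\|_{C^N(B)}\leq C_N^{k+1}k!\qquad\text{for all $k$ and $N$}.
\end{equation}
For $z\neq x_0$ this is Lemma \ref{lem:decomp}. For $z=x_0$, equation \eqref{eq:transport} shows that every $u_i-\tilde u_i$ is flat. We also have $|\partial^\alpha H_t|\leq C_\alpha|x|^{-d-|\alpha|}$, uniformly in $t$. By \eqref{eq:heat}, the difference of the two kernels $\bar p_t$ is therefore bounded in $C^N(B)$, uniformly for $0<t\leq\delta$. Lemma \ref{lem:decomp} then gives \eqref{eq:Wk}.

The functions $\tilde q_k$ and $\nabla\tilde q_k$ grow at most polynomially at $z$, by \eqref{eq:size3} or Lemma \ref{lem:decomp}. Hence $F_k=O(|x|^N)$ for every $N$. Induction in \eqref{eq:chain} now shows that every $W_k$ is flat at $z$.

\emph{Step 2: the source terms.} Let $G=|\cA\phi|+w^{-1}|\nabla\phi|$. We can write
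\[
 F_k=\tilde q_k\,\cA\phi+\bigl(\nabla\tilde q_k-\tilde q_k\nabla\log q\bigr)\cdot\nabla\phi .
\]
We have $|\nabla\log q|\leq C/|x|$ and $1/|x|\leq Cw^{-5/4}$. Lemma \ref{lem:size} therefore gives
\begin{equation}\label{eq:Fk}
 |F_k|\leq C^kk!\,w^{-\sigma-2k+1/2}\,G\qquad(k\geq1).
\end{equation}

\emph{Step 3: iteration.} By \eqref{eq:size1}, Lemma \ref{lem:carleman} applies to $\cA$ with $\beta=-\sigma$. It also applies to $\cL^*$ with $\beta=0$. Take $\epsilon_0$, $\tau_0$ and $C_0$ that work for both. For an integer $K\geq1$, set
\[
 \tau=\tau_0+\sigma+2K,\qquad \tau_k=\tau_0+2(K-k),\qquad X_k=\|W_{k+1}\|_{\tau_k}\qquad(0\leq k\leq K).
\]
The case $k=0$ of the last two definitions refers to the exponent $\tau_0+2K=\tau-\sigma$, so that $X_0=\|W_1\|_{\tau-\sigma}$. Everywhere else, $\tau_0$ denotes the fixed threshold of Lemma \ref{lem:carleman}. All these norms are finite by flatness, and so is $\|G\|_\tau$. Below, $C$ is independent of $\epsilon$, $k$ and $K$, while $C_\epsilon$ is independent of $k$ and $K$.

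By \eqref{eq:chain} and \eqref{eq:size1}, $|\cA\phi|\leq Cw^\sigma|W_1|$. Applying \eqref{eq:cutoff} to $\cA$ and $\phi$ gives
\begin{equation}\label{eq:G}
 \|G\|_\tau\leq CX_0+C_\epsilon w_\epsilon^{-\tau}.
\end{equation}
For $1\leq k\leq K$, apply \eqref{eq:cutoff} to $\cL^*$ and $W_k$ with parameter $\tau_k$. Note that $\|W_k\|_{\tau_k+2}=X_{k-1}$ and $\tau_k+\sigma+2k=\tau$. Equations \eqref{eq:chain}, \eqref{eq:Wk} and \eqref{eq:Fk} give
\[
 \tau_k^{3/2}X_{k-1}\leq C_0X_k+C^kk!\,M,\qquad M\coloneqq w_\epsilon^{1/2}\|G\|_\tau+C_\epsilon w_\epsilon^{-\tau}.
\]
Since $\tau_k\geq K-k+1$, we have $\tau_1\cdots\tau_k\geq\ff Kk\geq k!$. Iterating the last inequality yields
\begin{equation}\label{eq:X0}
 X_0\leq M\sum_{k=1}^K\frac{C^kk!}{(k!)^{3/2}}+\frac{C_0^K\,X_K}{(K!)^{3/2}} .
\end{equation}
The sum is bounded independently of $K$.

The norm $X_K=\|W_{K+1}\|_{\tau_0}$ has a fixed weight. Fix an integer $N\geq\tau_0$. As $W_{K+1}$ is flat, Taylor's theorem gives $|W_{K+1}|\leq C\|W_{K+1}\|_{C^N(B)}w^N$. Hence $X_K\leq C^{K+2}(K+1)!$ by \eqref{eq:Wk}, and the last term of \eqref{eq:X0} is also bounded independently of $K$.

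Combining \eqref{eq:G} and \eqref{eq:X0}, and using $w_\epsilon^{-\tau}\geq1$, we find
\[
 \|G\|_\tau\leq Cw_\epsilon^{1/2}\|G\|_\tau+C_\epsilon w_\epsilon^{-\tau}.
\]
Fix $\epsilon$ so that $Cw_\epsilon^{1/2}\leq\frac12$. Then $\|(w_\epsilon/w)^\tau G\|_{L^2(B_\epsilon,\mu)}\leq2C_\epsilon$ for every $K$. Since $w<w_\epsilon$ in $B_\epsilon$, letting $K\to\infty$ gives $G=0$ there. Thus $\nabla\phi$ vanishes near $z$.
\end{proof}

\subsection{Completion of the Proofs}\label{app:final}

\begin{proof}[Proof of Theorems \ref{thm:steady}(i) and \ref{thm:known}]
Rescale both histories by \eqref{eq:rescale}, so that each has diffusion $1$. The snapshots and the order $m$ are unchanged, and \eqref{eq:cases} holds. Lemma \ref{lem:sing} gives $x_0=\tilde x_0$ and, in terms of the original parameters,
\[
 \frac{r^{(m)}(0)}{D^{m+1}}=\frac{\tilde r^{(m)}(0)}{\tilde D^{m+1}} .
\]
In Theorem \ref{thm:steady}(i) this says that $r/D=\tilde r/\tilde D$. In Theorem \ref{thm:known} it says that $D=\tilde D$. In both cases the two rescaled influxes coincide.

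Put $\phi=l/D-\tilde l/\tilde D$. If $(d,m)$ is admissible, then $\nabla\phi$ is flat at $x_0$ by Proposition \ref{prop:jets}. In Theorem \ref{thm:known}(ii), flatness is either assumed or, for odd $d$, follows from Proposition \ref{prop:jets} and the degree bound in Lemma \ref{lem:arith}. Proposition \ref{prop:ucp} then gives $\nabla\phi=0$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mle}]
The transition densities are positive, and jointly continuous in $t>0$, in $x$ and in the parameter. On the compact set $\Theta$ they satisfy the Gaussian upper bound
\[
 p_t(x)\leq C\bigl(1+t^{-d/2}e^{-\dist(x,x_0)^2/Ct}\bigr)\leq C'\dist(x,x_0)^{-d}
\]
uniformly. They are also uniformly bounded below for $t$ in any compact subinterval of $(0,\infty)$. Hence, for $x\neq x_0$, the function $\log q_{l,\rho}(x)$ is continuous on $\Theta$, and its modulus is at most $C(1+|\log\dist(x,x_0)|)$. This envelope is $q$-integrable by \eqref{eq:size3}.

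The uniform law of large numbers on the compact metric space $\Theta$ shows that the average log-likelihood converges uniformly, almost surely, to the continuous function $\int q\log q_{l,\rho}$. By Gibbs' inequality and Corollary \ref{cor:sampling}(i), this function has the true parameter as its only maximiser. Every limit point of the empirical maximisers is therefore the true parameter.
\end{proof}

\end{document}
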